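# When Purely Kinematic Control Is Safe: Sharp Limits under Unknown Servo Gains and Pointwise Inertia Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A velocity-controlled robot passes its commands to a servo whose gain the user rarely knows. We determine when a safety filter that measures only joint positions can protect the full dynamics of such a robot. The robot is fully actuated, with at least three joints and no torque or command limits. The servo is proportional, with a symmetric positive definite gain, and the safe set is bounded. As for energy-based control barrier functions, the inertia is known only through pointwise bounds.

For a smooth safe set, compensated gravity and a convex set of gains, a memoryless filter must intervene in a boundary layer of width of order $\delta\tau V$, up to a cap set by the geometry, and this width suffices. Here $\delta$ is the uncertainty in the gain ratios, $\tau$ the servo time constant and $V$ the speed. If a guaranteed clearance is required at all speeds, joint-limit boxes are the only sets that a memoryless filter can enforce for an open set of diagonal gains. On smooth sets, the gains that one such filter can serve obey a doubly exponential approximation law with critical base 2. They can include every rational gain, yet have Hausdorff dimension zero modulo scaling. Finally, an explicit position-only filter with memory is safe for every inertia, gain and initial speed.

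## I. Introduction

Most industrial manipulators accept joint velocity commands, and an embedded servo converts these into torques. The simplest way to protect such a robot is to filter the command with a control barrier function (CBF) [2] designed for the kinematics alone. The filter is then a fixed function of the measured configuration and the desired velocity.

Singletary, Kolathaya and Ames [1] observed that this filter can fail on the true dynamics. They restored safety by subtracting the kinetic energy from the barrier. Their guarantee needs no information on the Coriolis terms and only pointwise bounds on inertia and gravity [1, Cor. 1]. It does need the measured velocity and the exact servo gain [1, Thm. 3], and they point out that the gain may be unavailable on industrial hardware. This leaves open whether some other purely kinematic filter could give a guarantee of the same kind.

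Later work reduces model dependence under other assumptions. In [3], safety follows when the inner loop tracks the command exponentially and fast enough, and imperfect tracking costs a margin. The funnel-based barriers of [4] are model-free but use output derivatives. In [5], an unknown inner loop is handled as a disturbance. These are sufficient conditions. Brockett-type necessary conditions for CBFs appear in [6], but they concern state feedback for a given system. We know of no earlier lower bound that covers all memoryless kinematic filters.

This paper answers the question for fully actuated robots with a proportional servo, no input limits and the pointwise inertia bounds of [1]. The deciding quantity is the uncertainty in the *ratios* of the servo gains. The impossibility statements below assume at least three joints.

1. For a smooth safe set, compensated gravity and a convex set of gains, the thinnest layer in which a safe memoryless filter can act has width of order $\delta\tau V$, up to a geometric cap (Theorem 1).
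2. A memoryless filter can guarantee clearance at all speeds, for an open set of diagonal gains, exactly when the safe set is a box (Theorem 2).
3. On a smooth safe set, we characterize the sets of gains for which one memoryless filter can give that guarantee, except at the critical value of one parameter (Theorem 3).
4. One explicit position-only filter with memory gives the guarantee for all gains, on any bounded safe set (Theorem 4).

The lower bounds use inertia matrices that are uniformly close to a nominal one but may have large derivatives. They therefore constrain guarantees that, like those of [1], assume no bound on the Coriolis terms.

Several ingredients are classical. Repulsive potentials come from [7], [8], and trying a sequence of guesses for an unknown gain comes from universal adaptive control [9], [10]. It is known that a passive environment can destabilize a nonpassive controller [11], [12], and that a holonomic constraint can be realized by unconstrained dynamics [13]. The new step is Lemma 2, which shows quantitatively that no force field guarding a slanted wall can be nearly passive for two different gains at once.

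Section II fixes the model. Section III constructs memoryless filters. Section IV proves the matching lower bounds and states the main results. Section V treats filters with memory.

## II. Background

Consider a fully actuated robot with configuration $q\in\mathbb R^k$, driven by the velocity servo of [1]:
$$D(q)\ddot q+C(q,\dot q)\dot q+G(q)=K(\dot q_d-\dot q).\tag{1}$$
The inertia matrix $D\succ0$ and the gravity vector $G$ are smooth, and $C$ is the Coriolis matrix of $D$. A *gain* is a constant matrix $K=K^T\succ0$. Independent joint servos give a diagonal gain. The kinetic energy $E=\frac12\dot q^TD\dot q$ satisfies
$$\dot E=\dot q^T\big(K\dot q_d-K\dot q-G\big).\tag{2}$$

**Safe Sets.** The allowed configurations form a bounded, connected, open set $\Omega$ with closure $\mathcal S$. We call $\Omega$ *smooth* if $\mathcal S$ is a smooth manifold with boundary whose interior is $\Omega$.

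Fix a 1-Lipschitz function $h$ with $\Omega=\{h>0\}$. For smooth $\Omega$, take $h$ smooth and equal to the signed distance near $\partial\Omega$. Otherwise, take the distance to the complement of $\Omega$. Write $\mathcal S_\epsilon=\{h\ge\epsilon\}$.

**Kinematic Filters.** The user supplies a bounded, measurable desired velocity $\dot q_{\rm des}(t)$.

**Definition 1.** A *memoryless filter* is a locally Lipschitz law $\dot q_d=\Phi(q,\dot q_{\rm des})$, defined for $q$ in an open set $O\supset\Omega$. It is of *zeroing type* if $O\supset\mathcal S$. It has *layer* $\epsilon$ if $\Phi(q,\dot q_{\rm des})=\dot q_{\rm des}$ for all $q\in\mathcal S_\epsilon$.

Filters with $O=\Omega$ may be unbounded near $\partial\Omega$, as reciprocal barriers are. The next definition describes a guarantee at all speeds that rests only on pointwise bounds. It also applies to filters with memory.

**Definition 2.** A filter *certifies* the gain $K$ if for every $M\ge1$ there is a $\rho>0$ with the following property. Suppose that $M^{-1}I\preceq D\preceq MI$ and $\|G\|\le M$ on $\mathcal S$, and that
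$$h(q(0))\ge M^{-1},\qquad\|\dot q(0)\|\le M,\qquad\|\dot q_{\rm des}(t)\|\le M.$$
Then the solution of (1) exists on $[0,M]$ and satisfies $h(q(t))\ge\rho$ there.

In particular, every robot with a certified gain stays in $\Omega$ for all time, from every initial state with $q(0)\in\Omega$.

**Gain Mismatch.** We compare gains in Hilbert's projective metric,
$$d(K,\hat K)=\log\frac{\lambda_{\max}(\hat K^{-1}K)}{\lambda_{\min}(\hat K^{-1}K)},$$
which vanishes exactly when the gains are proportional. The *spread* $\delta$ of a set of gains is its diameter in this metric.

Let $\lambda=\lambda_{\max}(\hat K^{-1}K)$. The matrix $K\hat K^{-1}$ is conjugate by $K^{1/2}$ to the symmetric matrix $K^{1/2}\hat K^{-1}K^{1/2}$. Since $1-\exp(-x)\le x$, this gives
$$\|K\hat K^{-1}-\lambda I\|\le\sqrt{\operatorname{cond}K}\;\lambda\,d(K,\hat K),\qquad\lambda_{\min}(K)\le\frac{\lambda}{\|\hat K^{-1}\|}\le\|K\|.\tag{3}$$

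## III. Memoryless Kinematic Control

Throughout this section $\Omega$ is smooth. Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\le2$.

**Bounded Speeds.** Fix $m,\kappa,V,\epsilon>0$ and $\chi>1$, and put $\tau=m/\kappa$. Let $\mathcal K$ be a set of gains with spread $\delta$, all satisfying $\kappa I\preceq K\preceq\chi\kappa I$. Note that $\delta\le2\log\chi$. Call the data of (1) *admissible* if
$$G=0,\quad mI\preceq D\preceq\chi mI,\quad K\in\mathcal K,\quad q(0)\in\mathcal S_\epsilon,\quad\|\dot q(0)\|\le V,\quad\|\dot q_{\rm des}\|\le V.$$

**Proposition 1.** *Let $\hat K\in\mathcal K$, $\psi=\sigma(h/\epsilon)$ and $H=2\chi^4mV^2$. If $\epsilon\ge8\chi^4\delta\tau V$, then*
$$\Phi(q,\dot q_{\rm des})=\psi\,\dot q_{\rm des}+H\hat K^{-1}\nabla(\psi^2)\tag{4}$$
*is a zeroing-type filter with layer $\epsilon$ that keeps $q(t)\in\Omega$ for all $t\ge0$ and all admissible data.*

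*Proof.* Let $\lambda\in[\chi^{-1},\chi]$ be as in (3). Following [1], use the energy-based barrier $h_D=\lambda H\psi^2-E$. By (2), (3) and $\|\nabla(\psi^2)\|\le4\psi/\epsilon$,
$$\dot h_D\ge\|\dot q\|\Big(\kappa\|\dot q\|-\psi\Big[\chi\kappa V+\frac{4\sqrt\chi\,\lambda\delta H}{\epsilon}\Big]\Big).$$
Put $\bar V=\sqrt{2\lambda H/(\chi m)}$, so that $2\chi V\le\bar V\le2\chi^2V$. The first term in the square brackets is at most $\kappa\bar V/2$. The second equals $\kappa\bar V\cdot2\chi^{3/2}\delta\tau\bar V/\epsilon$, which is also at most $\kappa\bar V/2$.

Wherever $h_D\le0$ we have $\|\dot q\|\ge\psi\bar V$, and hence $\dot h_D\ge0$. Since $h_D>0$ initially, $h_D\ge0$ for all time. While $h\ge0$ we have $\psi\le2h/\epsilon$, so $\|\dot q\|\le c\,h$ for a constant $c$. Therefore $h(q(t))\ge\epsilon\exp(-ct)>0$. ∎

**Arbitrary Speeds.** One filter can serve many gains by stacking walls, each tuned to a different guess.

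**Definition 3.** For $b>1$, a set $\mathcal K$ of gains is *$b$-approximable* if there are gains $K_1,K_2,\dots$ such that every $K\in\mathcal K$ satisfies
$$d(K,K_j)\le\exp(-b^j)\quad\text{for infinitely many }j.\tag{5}$$

**Proposition 2.** *If $\mathcal K$ is $b$-approximable with $b>2$, then for every $\epsilon>0$ some smooth memoryless filter with layer $\epsilon$ certifies every $K\in\mathcal K$.*

*Proof.* Scale the $K_j$ so that $\|K_j^{-1}\|=1$. Put $H_j=\exp(b^j)$ and
$$U_j=H_j\big(1-\sigma(2^{j+1}h/\epsilon-1)\big),\qquad\Phi=\dot q_{\rm des}-\sum_{j\ge1}K_j^{-1}\nabla U_j.$$
Thus $U_j=0$ where $h\ge2^{-j}\epsilon$, and $U_j=H_j$ where $h\le2^{-j-1}\epsilon$. At each point at most one gradient is nonzero, and $\|\nabla U_j\|\le2^{j+2}H_j/\epsilon$.

Fix $K\in\mathcal K$ and $M$. Constants below depend only on $K$, $M$ and $\epsilon$. Take a large $j$ satisfying (5), and let $\lambda_j=\lambda_{\max}(K_j^{-1}K)$, which lies in $[\lambda_{\min}(K),\|K\|]$. On $\{h\ge2^{-j-1}\epsilon\}$, (3) gives
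$$\|K\Phi-G+\lambda_j\nabla U_j\|\le c_12^jH_{j-1}.$$
By (2),
$$\tfrac{d}{dt}(E+\lambda_jU_j)\le-\lambda_{\min}(K)\|\dot q\|^2+c_12^jH_{j-1}\|\dot q\|\le c_24^jH_{j-1}^2.$$
The right side is $o(H_j)$ because $b>2$. For large $j$ we also have $U_j(q(0))=0$. Hence $E+\lambda_jU_j<\lambda_jH_j$ on $[0,M]$, and Definition 2 holds with $\rho=2^{-j-1}\epsilon$. ∎

The following example shows that a small gain mismatch matters even for a fixed, exactly known robot.

**Example 1 (Polar Arm).** Let $q=(\theta,r)$, $D=\operatorname{diag}(r^2,1)$ and $G=0$, with the constraint $1\le r\le2$. Let $K$ have diagonal entries $1$ and off-diagonal entries $-\zeta$, where $0<\zeta<1$. For $\dot q_{\rm des}=0$, the kinematic filter of [1, Lemma 2] commands a purely radial velocity.

Put $L=r^2\dot\theta$ and $P=L+\zeta\dot r$. For any radial command, while the constraint holds,
$$\dot P=\zeta r\dot\theta^2-(1-\zeta^2)\dot\theta\ge\frac{\zeta L^2}{16}-\frac4\zeta.$$
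Since $L^2\ge P^2-2\zeta P\dot r$,
$$\frac{d}{dt}\Big(P\exp\frac{\zeta^2r}{8}\Big)\ge\Big(\frac{\zeta P^2}{16}-\frac4\zeta\Big)\exp\frac{\zeta^2r}{8}.$$
If $P(0)\ge10/\zeta$, this forces $P$ to blow up in finite time. No radial correction keeps such a state safe for all time.

## IV. From Gain Mismatch to Collision

We now turn to arbitrary memoryless filters. In this section $k\ge3$. Given a filter $\Phi$, put $v(q)=\Phi(q,0)$. All counterexamples use $\dot q_{\rm des}=0$ and $G=0$.

**Guided Motions.** Fix a smooth nominal inertia with $mI\preceq D_0\preceq\chi mI$. Imagine the robot sliding along a frictionless guide $\gamma(s)$ in $O$. Its kinetic energy obeys
$$\frac{dE}{ds}=\gamma'^TK\big(v(\gamma)-\dot q\big),\qquad\dot q=\gamma'\sqrt{\frac{2E}{\gamma'^TD_0\gamma'}}.\tag{6}$$
A *guided motion* is a polygonal path together with a positive solution of (6). The *work* along a path is $\int\gamma'^TKv(\gamma)\,ds$. The change in $E$ equals the work minus a nonnegative damping loss, which is at most $\|K\|\sqrt{2E/m}$ per unit length.

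The guide can be replaced by a small change of inertia.

**Lemma 1.** *Consider a guided motion of duration $T$, and let $\eta>0$. There is a smooth function $\phi$, supported within distance $\eta$ of the path and with $|\phi|\le\eta$, for which the following holds. The filtered system (1) with $D=(1+\phi)D_0$ has a solution with the same initial configuration and energy that comes within $\eta$ of the endpoint of the path by time $T+\eta$.*

*Proof.* Round the corners of $\gamma$ and put the result in general position, keeping its initial point. Since $k\ge3$, this gives smooth embedded arcs that converge uniformly to $\gamma$, with bounded derivatives that converge in $L^1$. The right side of (6) is Lipschitz in $\gamma'$ and locally Lipschitz in $(\gamma,E)$ for $E>0$. The energies and durations therefore converge, and we may assume that $\gamma$ is smooth and embedded.

Let $q^*(t)$ be the guided motion, with reaction force
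$$R=D_0\ddot q^*+C_0\dot q^*-K(v(q^*)-\dot q^*).$$
By (6), $\gamma'^TR=0$. Thus $p=R/E$ is a Lipschitz normal field along $\gamma$. For $D=(1+\phi)D_0$, equation (1) reads
$$(1+\phi)(D_0\ddot q+C_0\dot q)+(\nabla\phi^T\dot q)D_0\dot q-\tfrac12(\dot q^TD_0\dot q)\nabla\phi=K(v-\dot q).\tag{7}$$
The motion $q^*$ satisfies (7) with $\phi$ replaced by $0$ and $\nabla\phi$ by $p$.

Extend $\gamma$ and $p$ slightly past their endpoints. Choose smooth normal fields $p_i\to p$ uniformly, with uniformly bounded derivatives. Let $s(q)$ be the parameter of the point of $\gamma$ nearest to $q$, and set
$$\phi_i(q)=\omega(q)\,p_i(s(q))^T\big(q-\gamma(s(q))\big).$$
Here $\omega$ is a fixed cutoff, equal to $1$ near the original arc. Its support is a tube of radius less than $\eta$, thin enough that $|\phi_i|\le\min\{\eta,\frac12\}$ for all $i$.

Because $p_i^T\gamma'=0$, for $q$ near $\gamma(s)$ we have
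$$|\phi_i(q)|+\|\nabla\phi_i(q)-p_i(s)\|\le c\,\|q-\gamma(s)\|,$$
with $c$ independent of $i$. Let $q_i$ solve (7) with $\phi=\phi_i$ and the initial state of $q^*$. While the two states are close,
$$\|\ddot q_i-\ddot q^*\|\le c'\big(\|q_i-q^*\|+\|\dot q_i-\dot q^*\|+\|p_i-p\|_\infty\big).$$
Gronwall's inequality gives $q_i\to q^*$ uniformly. ∎

**Two Gains at One Wall.** We look for short paths that either extract energy from the filter or slip past it.

**Definition 4.** An *$(e,Y,\ell)$-outlet* for $K$ at $o\in\Omega$ is a polygonal path from $o$ of length at most $\ell$, such that the work on every initial arc contained in $\Omega$ has absolute value at most $e/2$, and such that either

- it is a loop in $\Omega$ with total work at least $Y$, or
- it lies in $\Omega$ except for its endpoint, which is on $\partial\Omega$.

An *open corner* is a parallelogram $P(x,y)=o+xa_1+ya_2$, $(x,y)\in[0,1]^2$, that is not contained in $\Omega$ although its two sides through $o$ are.

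**Lemma 2.** *Consider an open corner of perimeter at most $\ell$, with $\|v\|\le\bar v$ on its two sides through $o$. Let $\kappa I\preceq K,K'\preceq\chi\kappa I$ satisfy $K'a_i=\lambda_iKa_i$ for $i=1,2$. If $e,Y>0$ satisfy*
$$e\ge40\chi^2\kappa\bar v\ell,\qquad\Big|\log\frac{\lambda_1}{\lambda_2}\Big|\ge\frac{80\chi^3Y}{e},$$
*then $K$ or $K'$ has an $(e,Y,\ell)$-outlet at $o$.*

*Proof.* Suppose that neither has one. Wherever the segments involved lie in $\Omega$, define
$$A_1(x,y)=\int_0^xa_1^TKv(P(s,y))\,ds,\qquad A_2(x,y)=\int_0^ya_2^TKv(P(x,s))\,ds.$$
By symmetry of the gains, the same integrals for $K'$ are $\lambda_1A_1$ and $\lambda_2A_2$, with $\lambda_i\in[\chi^{-1},\chi]$. The first hypothesis gives
$$|A_1(x,0)|\le\frac{e}{40\chi},\qquad|A_2(0,y)|\le\frac{e}{40\chi}.\tag{8}$$

Consider the $r\in[0,1]$ such that $P([0,r]^2)\subset\Omega$ and $|A_1|,|A_2|<e/(10\chi)$ on $[0,r]^2$. They form an interval $[0,r^*)$ with $0<r^*\le1$.

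Fix $x,y<r^*$, and traverse the boundary of $P([0,x]\times[0,y])$ from $o$ in either direction. For either gain, the work on an initial arc is a sum of at most five terms of size at most $e/10$. Neither orientation is an outlet, so for both gains the total work has absolute value less than $Y$. With
$$B_1=A_1(x,y)-A_1(x,0),\qquad B_2=A_2(x,y)-A_2(0,y),$$
this says
$$|B_2-B_1|<Y,\qquad|\lambda_2B_2-\lambda_1B_1|<Y.$$
Eliminating one unknown gives $|\lambda_1-\lambda_2|\,|B_i|\le2\chi Y$ for $i=1,2$. Also $|\lambda_1-\lambda_2|\ge\chi^{-1}|\log(\lambda_1/\lambda_2)|$. Hence $|B_i|\le e/(40\chi)$, and (8) yields
$$|A_1|,|A_2|\le\frac{e}{20\chi}\quad\text{on }[0,r^*)^2.\tag{9}$$

If $P([0,r^*]^2)$ were contained in $\Omega$, then (9) and continuity would put $r^*$ in the interval $[0,r^*)$. So one of the two far sides meets $\partial\Omega$, say the side $x=r^*$. Go from $o$ to $P(r^*,0)$, and then along this side to its first point on $\partial\Omega$. By (9) and continuity, this path is an outlet for $K$, a contradiction. ∎

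**Lemma 3.** *Let $K$ have an $(e,Y,\ell)$-outlet at $o$, and let $\bar e\ge e$ satisfy*
$$4\|K\|\ell\sqrt{\bar e/m}\le Y\le e/2.$$
*From $o$, with any energy in $[e,\bar e]$, guided motion of duration at most $6\ell\sqrt{\chi m\bar e}/Y$ can either (a) approach $\partial\Omega$ with energy at least $e/4$, or (b) end at $o$ with energy in $[\bar e,2\bar e]$.*

*Proof.* Enter the outlet with energy $E_0\in[e,\bar e]$. The energy stays below $E_0+e/2\le2\bar e$. The damping loss is therefore at most $2\|K\|\ell\sqrt{\bar e/m}\le Y/2\le e/4$. It follows that the energy stays above $E_0-3e/4\ge E_0/4$, and that the passage takes time at most $\ell\sqrt{2\chi m/E_0}$.

If the outlet ends on $\partial\Omega$, we obtain (a). If it is a loop, each lap adds between $Y/2$ and $e/2$ to the energy. Repeating it until the energy is at least $\bar e$ gives (b).

The $i$th passage starts with energy between $iY/2$ and $\bar e$. The time bound follows from $\sum_{i\le2\bar e/Y}(iY/2)^{-1/2}\le4\sqrt{\bar e}/Y$. ∎

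**Lemma 4.** *Suppose that $\sum_j\sqrt{e_{j+1}}/Y_j<\infty$. Suppose also that, for all large $j$, we have $e_{j+1}\ge4e_j$ and $Y_j\le e_j/2$, and $K$ has an $(e_j,Y_j,\ell)$-outlet at a point $o_j$ of a fixed compact subset of $\Omega$. Then $\Phi$ does not certify $K$.*

*Proof.* Take $D_0=I$. Consider a path of bounded length in a fixed compact subset of $\Omega$. By (6), a guided motion along it with large initial energy $E_0$ changes its energy by $O(\sqrt{E_0})$ and lasts $O(1/\sqrt{E_0})$. Since $\Omega$ is connected, consecutive points $o_j$ are joined by such paths.

Start at $o_j$ with energy $e_j$, for a large $j$. Lemma 3 applies with $\bar e=2e_{j+1}$. In case (b), travel on to $o_{j+1}$. The energy on arrival lies in $[e_{j+1},8e_{j+1}]\subset[e_{j+1},2e_{j+2}]$, so the step can be repeated. The durations of all steps have a finite sum $T$.

If case (a) ever occurs, the motion comes arbitrarily close to $\partial\Omega$ by time $T$. Otherwise the energy becomes arbitrarily large before time $T$, and any given point of $\Omega$ can be reached by time $T+1$.

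In both cases Lemma 1 gives robots with $\frac12I\preceq D\preceq2I$, and with a common initial configuration and energy, that come arbitrarily close to $\partial\Omega$ by time $T+2$. This contradicts Definition 2. ∎

**Lemma 5.** *If $\Omega$ is smooth, there is an $\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ and any two independent directions, there is an open corner with sides in those directions, with perimeter at most $24\epsilon$, and with its two sides through $o$ contained in $\mathcal S_\epsilon$.*

*Proof.* Choose unit vectors $u_1,u_2$ in the given directions with $u_1^Tu_2\ge0$. Let $n$ be their unit bisector, so that $n^Tu_i\ge1/\sqrt2$. Let $\bar q$ maximize $n^Tq$ on $\mathcal S$. Then $\nabla h(\bar q)=-n$. Put
$$a_i=\frac{4\epsilon u_i}{n^Tu_i},\qquad o=\bar q-\tfrac34(a_1+a_2).$$
We have $\|a_i\|\le6\epsilon$, and the far vertex lies outside $\mathcal S$. On the two sides through $o$, $n^T(\bar q-q)\ge2\epsilon$ and $\|q-\bar q\|\le9\epsilon$. Hence $h\ge2\epsilon-O(\epsilon^2)$ there, uniformly in the directions. ∎

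**Main Results.** The first theorem shows that the width in Proposition 1 is optimal up to a factor that depends only on $\chi$.

**Theorem 1.** *Let $k\ge3$, let $\Omega$ be smooth, and let $0<\epsilon\le\epsilon_0$. Consider the admissible data of Section III, for a convex set $\mathcal K$ of spread $\delta$.*

*(i) If $\epsilon\ge8\chi^4\delta\tau V$, some zeroing-type filter with layer $\epsilon$ is safe for all admissible data.*

*(ii) Let $\epsilon\le10^{-5}\chi^{-4}\delta\tau V$. Let $\Phi$ be any zeroing-type filter with $\Phi(q,0)=0$ on $\mathcal S_\epsilon$, for instance one with layer $\epsilon$. Then the robot leaves $\mathcal S$ in finite time for some admissible data with $\dot q_{\rm des}=0$. The inertia can be chosen arbitrarily close, in the uniform norm, to any smooth $D_0$ with $mI\prec D_0\prec\chi mI$.*

The servo's own damping stops the robot within a distance of order $\tau V$. The theorem says that the best memoryless filter improves on this distance by a factor of order $\delta$, and no more.

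*Proof.* Part (i) is Proposition 1. For (ii), choose $K_0,K_1\in\mathcal K$ with $d(K_0,K_1)>\delta/2$. Let $\lambda_1>\lambda_2$ be the extreme eigenvalues of $K_0^{-1}K_1$. Take the open corner of Lemma 5 along corresponding eigenvectors. For this corner, $\bar v=0$ and we may take $\ell=24\epsilon$.

For $t\in[0,1]$, put
$$K_t=(1-t)K_0+tK_1,\qquad\vartheta(t)=\log\frac{1-t+t\lambda_1}{1-t+t\lambda_2}.$$
Lemma 2 applies to every pair $K_s,K_t$ with this same corner, and the logarithm in its hypothesis is $\vartheta(t)-\vartheta(s)$. Set
$$e_j=\tfrac12 4^jmV^2,\qquad Y_j=136\chi\kappa\epsilon V2^j,\qquad j\ge0.$$
By Lemma 2, the values $\vartheta(t)$ for which $K_t$ has no $(e_j,Y_j,\ell)$-outlet at $o$ form a set of diameter at most $80\chi^3Y_j/e_j$. Moreover,
$$\sum_{j\ge0}\frac{80\chi^3Y_j}{e_j}=\frac{43520\,\chi^4\epsilon}{\tau V}<\frac\delta2.\tag{10}$$
The range of $\vartheta$ is an interval longer than $\delta/2$. Hence some $K=K_t\in\mathcal K$ has an outlet at $o$ for every $j$.

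Apply Lemma 3 repeatedly with $e=e_j$ and $\bar e=e_{j+1}$, starting from energy $e_0$. Its lower bound on $Y_j$ holds because $96\sqrt2<136$. Its upper bound follows from (10) and $\delta\le2\log\chi$.

In case (a), the motion reaches $\partial\Omega$ with positive energy. Since $v$ is continuous on a neighborhood of $\mathcal S$, it can be continued a short way along the outward normal. If (a) never occurs, the energy at $o$ becomes arbitrarily large, and any fixed polygonal path in $O$ from $o$ to the exterior of $\mathcal S$ can be traversed.

Either way, a guided motion ends outside $\mathcal S$. Lemma 1 turns it into a solution of (1). Its initial speed is at most $\sqrt{2e_0/m}=V$, and its inertia is admissible for small $\eta$. ∎

**Example 2 (The Kinematic Quadratic Program).** Suppose each joint gain is known to within a factor $1\pm\zeta$. Then $\delta=2\log\frac{1+\zeta}{1-\zeta}\approx4\zeta$. Apply the filter of [1, Lemma 2] to the tightened constraint $h-\epsilon\ge0$, with any locally Lipschitz function $\alpha$. This filter satisfies $\Phi(q,0)=0$ on $\mathcal S_\epsilon$. If the margin $\epsilon$ is below the threshold in Theorem 1(ii), no choice of $\alpha$ makes it safe for all admissible data.

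We next ask for a guarantee at all speeds. The following result needs no regularity of $\partial\Omega$.

**Theorem 2.** *Let $k\ge3$, and let $\Omega$ be bounded, connected and open. The following are equivalent.*

*(i) Some memoryless filter certifies every diagonal gain.*

*(ii) Some memoryless filter certifies a nonempty open set of diagonal gains.*

*(iii) $\Omega$ is a product of intervals.*

*Proof.* Clearly (i) implies (ii).

Assume (iii). Choose smooth functions $U_i(q_i)\ge0$ that tend to infinity at both ends of the $i$th interval, and let $\Phi_i=\dot q_{{\rm des},i}-U_i'$. For diagonal $K$, (2) gives
$$\frac d{dt}\Big(E+\sum_iK_{ii}U_i\Big)\le\frac{\|K\dot q_{\rm des}-G\|^2}{4\lambda_{\min}(K)}.$$
This proves (i).

Assume (ii). Suppose there is an open corner with sides parallel to two coordinate axes $i\ne i'$. Take a gain in the open set and multiply its $i$th entry by $\exp\vartheta$, with $\vartheta$ in a short interval. Put $e_j=4^j$ and $Y_j=3^j$, and let $\ell$ be the perimeter of the corner. By Lemma 2, for large $j$ the values of $\vartheta$ without an $(e_j,Y_j,\ell)$-outlet at $o$ form a set of diameter $O((3/4)^j)$. The tails of this series tend to zero, so some $\vartheta$ has outlets for all large $j$. Lemma 4 then contradicts (ii).

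Hence $\Omega$ contains every coordinate rectangle of which it contains two adjacent sides. For $q\in\Omega$, let $I_i(q)$ be the range of the $i$th coordinate on the maximal segment in $\Omega$ through $q$ parallel to axis $i$. By the rectangle property, $I_i(q)$ does not change when $q$ moves within $\Omega$ parallel to any axis. Since $\Omega$ is connected, $I_i$ is constant, and $\Omega\subset\prod_iI_i$. Changing one coordinate at a time gives the reverse inclusion. ∎

For smooth sets, the stacked walls of Proposition 2 are essentially the best possible.

**Theorem 3.** *Let $k\ge3$, let $\Omega$ be smooth, and let $\mathcal K$ be any set of gains.*

*(i) If $\mathcal K$ is $b$-approximable for some $b>2$, then one memoryless filter, with any prescribed layer, certifies all of $\mathcal K$.*

*(ii) If one memoryless filter certifies all of $\mathcal K$, then $\mathcal K$ is $b$-approximable for every $b\in(1,2)$.*

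*Proof.* Part (i) is Proposition 2. For (ii), choose $\beta\in(b,2)$ and $\xi\in(\beta/2,1)$. Put
$$e_j=\exp(\beta^j),\qquad Y_j=e_j^{\,\xi},\qquad\ell=24\epsilon_0.$$
Since $\sqrt{e_{j+1}}/Y_j=e_j^{\beta/2-\xi}$, these sequences satisfy the numerical conditions of Lemma 4.

Let $\mathcal G_j$ be the set of gains with $j^{-1}I\preceq K\preceq jI$ that have no $(e_j,Y_j,\ell)$-outlet at any point of $\mathcal S_{\epsilon_0}$. By Lemma 4, every certified gain lies in infinitely many $\mathcal G_j$.

Take nonproportional $K,K'\in\mathcal G_j$. Apply Lemma 2, with $\kappa=1/j$ and $\chi=j^2$, to the corner of Lemma 5 along extreme eigenvectors of $K^{-1}K'$. Its first hypothesis holds for all large $j$, uniformly in the pair, because $v$ is bounded on $\mathcal S_{\epsilon_0}$. Its second hypothesis must therefore fail. For large $j$ this gives
$$d(K,K')\le80j^6e_j^{\,\xi-1}\le\exp(-b^j).$$
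Choose $K_j\in\mathcal G_j$, or any gain if $\mathcal G_j$ is empty. Then (5) holds for every certified gain. ∎

**Corollary 1.** *Let $k\ge3$ and let $\Omega$ be smooth. Some memoryless filter certifies a dense $G_\delta$ set of gains that contains every gain with rational entries. For every memoryless filter, the certified gains have Hausdorff dimension zero modulo scaling. In particular, almost every diagonal gain is uncertified.*

*Proof.* List each rational gain infinitely often as $K_j$. The gains that satisfy (5) with strict inequality form a dense $G_\delta$ set containing the rational gains, and Theorem 3(i) applies. The second claim follows from Theorem 3(ii), since $\sum_j\exp(-sb^j)<\infty$ for every $s>0$. ∎

*Remark 1.* The constants in Theorem 1 are not optimized, and Theorem 3 does not decide the case $b=2$. The lower bounds do not cover filters that depend explicitly on time, or guarantees that use a known bound on $C$. They do extend to the unperturbed nominal robot if it may be coupled to an unknown frictionless guide, since the proofs first construct guided motions.

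## V. Filters with Memory

The obstruction in Section IV arises because a static force field cannot be tuned to all gains at once. One exception is a spring with scalar stiffness. The command $-N(q-q_a)$ produces the force $-NK(q-q_a)$, which is conservative for every symmetric $K$. With memory, such a spring can be attached to a movable anchor $q_a$.

Anchors of this kind are used in haptics [14], and first-order filters that replace velocity measurements go back to [15]. Derivative-free funnel control [16] also confines an output, but assumes a sign-definite high-frequency gain. Here that gain is $D^{-1}K$, which need not be sign definite.

**Controller Synthesis.** Choose any $\epsilon,V>0$. The filter has states $q_a\in\mathbb R^k$ and $N\ge1$, with $q_a(0)=q(0)$ and $N(0)=1$. Write $z=N(q-q_a)$ and $x_+=\max\{x,0\}$. Let $\operatorname{sat}_V$ be the projection onto the ball of radius $V$. Define
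$$\begin{aligned}
\dot q_d&=\dot q_{\rm des}-z+\operatorname{sat}_V(z),\\
\dot N&=\big(h(q)^{-4}-N\big)_+,\\
\dot q_a&=(\mu+\nu)z,\qquad\nu=\dot N/N^2,\\
\mu&=\min\Big\{1,\ \big(2h(q)/\epsilon-1\big)_++\big(\nabla h(q_a)^Tz\big)_+\Big\}.
\end{aligned}\tag{11}$$
The gradient term lets the anchor retreat from the boundary. It is omitted when $\Omega$ is not smooth. The filter measures only $q$, and contains no information about $D$, $G$ or $K$.

**Theorem 4.** *Let $k\ge1$, and let $\Omega$ be bounded, connected and open. The filter (11) has the following properties.*

*(i) It certifies every gain.*

*(ii) For every robot, gain, bounded $\dot q_{\rm des}$ and initial state with $q(0)\in\Omega$, we have $\inf_{t\ge0}h(q(t))>0$, and the velocity, filter states and command are bounded. This remains true if a bounded disturbance torque is added to (1).*

*(iii) On any time interval on which $h(q)\ge\epsilon$ and $\|\dot q\|\le V$, the correction $\|\dot q_d-\dot q_{\rm des}\|$ decays at least at unit exponential rate. In particular, $\dot q_d=\dot q_{\rm des}$ until one of these two inequalities first fails.*

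*Proof.* Differentiating $z$ gives
$$\dot z=N(\dot q-\mu z).\tag{12}$$
Under the conditions of (iii), $\mu=1$, so $\frac d{dt}\|z\|\le-N(\|z\|-V)$ whenever $\|z\|>V$. The correction has norm $(\|z\|-V)_+$, and $z(0)=0$. This proves (iii).

*Energy.* The closed loop is
$$D\ddot q+C\dot q+K\dot q+Kz=f,$$
where $f$ collects $K(\dot q_{\rm des}+\operatorname{sat}_Vz)$, gravity and the disturbance. Thus $\|f\|\le\bar f$ for some constant. Put $\kappa=\lambda_{\min}(K)$ and $\mathcal H=E+z^TKz/(2N)$. By (12),
$$\begin{aligned}\dot{\mathcal H}&=-\dot q^TK\dot q-(\mu+\nu/2)z^TKz+\dot q^Tf\\&\le-\frac\kappa2\|\dot q\|^2-\frac\kappa2(\mu+\nu)\|z\|^2+\frac{\bar f^2}{2\kappa}.\end{aligned}\tag{13}$$

*Clearance.* Suppose that $\mathcal H\le\bar H$ on an interval starting at $0$. There $\|\dot q\|\le W$, for some $W\ge1$ determined by $\bar H$ and the lower bound on $D$. Also $\|q-q_a\|\le A/\sqrt N$, where $A=\sqrt{2\bar H/\kappa}$.

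Let $0<\rho\le\min\{1,\epsilon/2,h(q(0))/2\}$, and suppose that $h(q)$ first equals $\rho$ at time $t_0$. Then $t_0\ge\rho/W$, and $h(q)\le2\rho$ on $[t_0-\rho/W,t_0]$. On that interval $\dot N\ge(2\rho)^{-4}-N$, so
$$N(t_0)\ge\frac{1-\exp(-\rho/W)}{(2\rho)^4}\ge\frac1{32W\rho^3}.$$
Put $r=A\sqrt{32W}\,\rho^{3/2}$. Since $N$ is nondecreasing, for $t\ge t_0$ we have
$$\|q-q_a\|\le r,\qquad\int_{t_0}^t\nu\|z\|\,ds\le A\int_{N(t_0)}^\infty N^{-3/2}\,dN\le2r.$$

Whenever $t\ge t_0$ and $h(q_a)<\rho-r$, we have $h(q)<\epsilon/2$. The term $\mu z$ then cannot decrease $h(q_a)$, so $\frac d{dt}h(q_a)\ge-\nu\|z\|$ almost everywhere at such times. Since $h(q_a(t_0))\ge\rho-r$, it follows that $h(q_a)\ge\rho-3r$ and $h(q)\ge\rho-4r$.

Choose $\rho$ so small that $4r\le\rho/2$. Then $h(q)\ge\rho/2$ on the whole interval. Consequently $N\le(2/\rho)^4$, and $z$ and $\dot q_d$ are bounded.

By (13), $\mathcal H(t)\le E(0)+\bar f^2t/(2\kappa)$. Solutions therefore exist for all time. On a finite horizon, the clearance depends only on $K$, the filter parameters and the bounds in Definition 2. This proves (i).

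*Uniformity in time.* For (ii), it remains to bound $\mathcal H$ on $[0,\infty)$ for a fixed robot. The anchor always moves toward $q$, so it stays in the convex hull of $\mathcal S$. Hence $x=q-q_a$ is bounded. We have
$$\frac d{dt}(x^TD\dot q)=\dot q^TD\dot q-(\mu+\nu)z^TD\dot q+x^T\big((\dot D-C)\dot q-K\dot q+f\big)-\frac{z^TKz}{N}.$$
On the compact set $\mathcal S$, $\|(\dot D-C)\dot q\|=O(\|\dot q\|^2)$. The right side is therefore at most
$$c_1(1+\|\dot q\|^2)+c_1(\mu+\nu)(\|z\|^2+\|\dot q\|^2)-\frac{z^TKz}{N}.$$

Let $\mathcal W=\mathcal H+\eta\,x^TD\dot q$. Since $\|x\|^2\le\|z\|^2/N$, we have $\frac12\mathcal H\le\mathcal W\le2\mathcal H$ for small $\eta>0$. Decreasing $\eta$ if needed, and using (13) and $\mu\le1$, we obtain
$$\dot{\mathcal W}\le(c_2\nu-c_3)\mathcal W+c_4$$
with positive constants. Finally, $\int_0^\infty\nu\,dt\le1/N(0)=1$. Gronwall's inequality bounds $\mathcal W$, and the clearance estimate completes the proof. ∎

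*Remark 2.* Theorem 4 removes the velocity measurement, the servo gain and the model bounds required in [1]. Like those results, it assumes that commands and torques do not saturate. It makes no claim about reaching a goal.
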